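\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\zsigma}{Z_{\Sigma}}
\newcommand{\lzsigma}{L_{Z_{\Sigma}}}
\newcommand{\rzsigma}{R_{Z_{\Sigma}}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}

\begin{document}

\title{A Counting Proof of the Optimal Rate Region of Decentralized Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized secure aggregation (DSA), each of $K$ users broadcasts one
message, after which all of them must know the sum of their private inputs.
No user may learn more, even with the help of $T$ others. Zhang, Li, Li, Wan,
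Ng, and Caire proved that, per input symbol, it is necessary and sufficient
to use one broadcast symbol per user, one key symbol per user, and $K-1$
source key symbols. Their converse is built from a sequence of conditional
entropy inequalities. We give a self-contained proof of the full theorem in
which these inequalities are replaced by a single count. A transcript that
can occur for the all-zero input can occur for every zero-sum input, and once
the transcript is fixed, each user's key determines that user's input. Hence
the zero-sum inputs inject into the keys, coordinate by coordinate, which
gives both key bounds at once. Security of the matching scheme follows by
translating its keys. The proof applies unchanged to correlated and
nonuniform inputs of full support.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Federated learning trains a common model by repeatedly adding up updates that
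users compute on their own data~\cite{mcmahan}. Since an update can disclose
the data behind it, secure aggregation protocols are used to reveal the total
and nothing else~\cite{bonawitz}. The information-theoretic study of this task
asks how much communication and how much secret key are needed for perfect
security. When a server collects the sum, Zhao and Sun~\cite{zhaosun} proved
that masking the inputs with zero-sum keys is optimal in both respects.

Zhang \emph{et al.}~\cite{dsa} formulated \emph{decentralized secure
aggregation} (DSA), in which there is no server and every user decodes the
sum from the broadcasts of the others. They determined its optimal rate
region, restated as Theorem~\ref{thm:main} below. The model has since been
extended to groupwise keys~\cite{groupwise}, heterogeneous security
constraints~\cite{hetero}, user dropouts~\cite{dropout}, and regular
graphs~\cite{regular}.

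The converse in~\cite{dsa} takes the viewpoint of one user, say User~$k$, who
already holds a key $Z_k$. For inputs of $L$ symbols, it uses four lemmas and
a corollary to bound the two terms of
\begin{equation}
\label{eq:split}
H(Z_1,\dots,Z_K)=H(Z_k)+H\big((Z_i)_{i\ne k}\mid Z_k\big)
\end{equation}
from below by $L$ and $(K-2)L$, respectively. The conference
version~\cite{dsaconf} rests on the same lemmas. The shortest later converse
that we know of is that of~\cite{regular}, specialized to the complete graph.
It also goes through~\eqref{eq:split}, and it obtains the harder second bound
by treating User~$k$ as a server and invoking the converse of~\cite{zhaosun}.

We look instead at the transcript alone, with no user's key attached. Every
user sees the whole transcript, so the security guarantees of two different
users can be applied to it one after the other. Two such steps show that all
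zero-sum inputs produce the same transcript distribution. It then remains to
count the keys that are needed to explain one fixed transcript.

The individual tools are classical. Counting keys against a fixed ciphertext
is Shannon's argument for perfect secrecy~\cite{shannon}. Passing through
inputs that some party cannot distinguish is a standard hybrid argument in
private computation~\cite{chor,kushilevitz}. The principle that an input must
be recoverable from the messages and yet remain hidden also underlies the
randomness bounds for interactive protocols over private
links~\cite{blundo,goyal,sun}. Our Lemma~\ref{lem:inj} is a pointwise
counterpart of Lemma~1 in each of~\cite{zhaosun,dsa}. The zero-sum scheme is
the one used in those two papers, and masking of this kind goes back at least
to Chaum~\cite{chaum}. Our contribution is the proof assembled from these
tools; the rate region and the scheme are not new.

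\subsection{Summary of Contributions}
\begin{itemize}
\item A converse that derives both key bounds from one injective map. It
needs neither the decomposition~\eqref{eq:split} nor any result on
centralized aggregation, and it uses no entropy inequality.
\item A verification of security against all colluding sets by one change of
variables, in place of an entropy computation.
\item The same rate region for every input distribution of full support. The
converse of~\cite{dsa} assumes independent uniform inputs.
\end{itemize}

\textit{Paper Organization.}
Sections~\ref{sec:problem} and~\ref{sec:result} state the model and the
theorem. Section~\ref{sec:scheme} proves achievability,
Section~\ref{sec:converse} proves the converse, and
Section~\ref{sec:conclusion} discusses the limits of the method.

\textit{Notation.}
Let $[K]\eqdef\{1,\dots,K\}$. For a tuple $w=(w_1,\dots,w_K)$ and
$\Sc\subseteq[K]$, put $w_{\Sc}\eqdef(w_i)_{i\in\Sc}$ and
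$\sigma(w)\eqdef w_1+\dots+w_K$. The symbol $\eqd$ means equality in
distribution. Logarithms are to base $q$.

\section{Problem Statement}
\label{sec:problem}
We use the model of~\cite{dsa}. There are $K\ge3$ users, whose inputs
$W=(W_1,\dots,W_K)$ are independent and uniform on $\Fq^L$. User~$k$ also has
an individual key $Z_k\in\Fq^{L_Z}$. The tuple $Z=(Z_1,\dots,Z_K)$ is
independent of $W$ and is a function of a source key
$\zsigma\in\Fq^{\lzsigma}$; its distribution is otherwise arbitrary.
User~$k$ broadcasts
\begin{equation}
X_k=f_k(W_k,Z_k)\in\Fq^{L_X},
\end{equation}
where $f_k$ is any deterministic map. We call $X=(X_1,\dots,X_K)$ the
\emph{transcript} and write $X=f(W,Z)$. Every user $k\in[K]$ must be able to
decode the sum:
\begin{equation}
\label{eq:recovery}
\text{[Recovery]}\quad
H\big(\sigma(W)\mid X_{[K]\setminus\{k\}},W_k,Z_k\big)=0.
\end{equation}

\textbf{Security model.}
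User~$k$ may obtain the inputs and keys of up to $T\ge0$ other users. Let
$\Sc$ consist of $k$ and these users. For all $k\in\Sc\subseteq[K]$ with
$|\Sc|\le T+1$, we require
\begin{multline}
\label{eq:security}
\text{[Security]}\\
I\big(X_{[K]\setminus\{k\}};W_{[K]\setminus\{k\}}\mid
\sigma(W),W_{\Sc},Z_{\Sc}\big)=0.
\end{multline}

We will use this constraint in the following equivalent form, which says that
the users in $\Sc$ cannot distinguish two inputs that have the same sum and
agree on $\Sc$:
\begin{multline}
\label{eq:view}
\sigma(w)=\sigma(w')\ \text{ and }\ w_{\Sc}=w'_{\Sc}\\
\Longrightarrow\quad
\big(f(w,Z),Z_{\Sc}\big)\eqd\big(f(w',Z),Z_{\Sc}\big).
\end{multline}
To see the equivalence, note that $X_k$ and $W_k$ are functions of the
conditioning variables in~\eqref{eq:security}, and that
$I(Z_{\Sc};W\mid\sigma(W),W_{\Sc})=0$ by independence. By the chain rule, the
left side of~\eqref{eq:security} is therefore
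$I(X,Z_{\Sc};W\mid\sigma(W),W_{\Sc})$. This is zero exactly when the
distribution of $(X,Z_{\Sc})$ given $W=w$ depends only on
$(\sigma(w),w_{\Sc})$. Every $w$ has positive probability, and the
distribution in question is that of $(f(w,Z),Z_{\Sc})$. This
is~\eqref{eq:view}.

\textbf{Performance metrics.}
The communication, individual key, and source key rates are
\begin{equation}
R_X\eqdef\frac{L_X}{L},\qquad R_Z\eqdef\frac{L_Z}{L},\qquad
\rzsigma\eqdef\frac{\lzsigma}{L}.
\end{equation}
The optimal rate region $\Rc^*$ is the closure of the set of triples
$(R_X,R_Z,\rzsigma)$ attained by schemes that satisfy~\eqref{eq:recovery}
and~\eqref{eq:security}, over all $L\ge1$.

\section{Main Result}
\label{sec:result}
\begin{theorem}[Zhang et al.~\cite{dsa}]
\label{thm:main}
If $K\ge3$ and $0\le T\le K-3$, then
\begin{equation}
\label{eq:region}
\Rc^*=\left\{(R_X,R_Z,\rzsigma)\ \middle|\
\begin{array}{c}
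R_X\ge1,\\ R_Z\ge1,\\ \rzsigma\ge K-1
\end{array}\right\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Section~\ref{sec:scheme} proves the inclusion $\supseteq$, and
Section~\ref{sec:converse} proves the inclusion $\subseteq$.
\end{IEEEproof}

The proof accounts for two features of the answer.

\emph{1) Origin of the Key Rates:}
Both inclusions come from the zero-sum subspace
\begin{equation}
\Vc\eqdef\big\{v\in(\Fq^L)^K:\sigma(v)=0\big\}.
\end{equation}
Any $K-1$ coordinates of $v\in\Vc$ can be chosen freely and determine the
remaining one. Thus $|\Vc|=q^{(K-1)L}$, and each coordinate takes $q^L$
values. The optimal scheme uses $\Vc$ as its set of key tuples, and the
converse finds a copy of $\Vc$ among the key tuples of every scheme.

\emph{2) No Dependence on $T$:}
The scheme is secure against sets of any size, whereas the converse needs
security only against User~1 alone and User~3 alone.

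\section{Achievable Scheme}
\label{sec:scheme}
We first illustrate both halves of the proof in the smallest case. The
general argument does not rely on this example.

\subsection{Motivating Example}
\begin{example}
Let $K=3$, $T=0$, $q=2$, and $L=1$, so that $\Vc=\{000,011,101,110\}$. Draw
$Z$ uniformly from $\Vc$ and send $X=W+Z$. The parity of $X$ is the desired
sum. User~1 must be unable to tell $w$ from $w+011$. Adding $011$ to the keys
as well restores the transcript, and it changes neither $Z_1$ nor the
distribution of $Z$. So User~1 sees no difference, and the other users are
symmetric.

\textbf{Converse.}
Now take any scheme with these parameters, and a transcript $x$ that can
occur for the input $000$. Each of $011$, $101$, and $110$ has the same sum as
$000$ and agrees with it at one user. By security against that user, $x$ can
occur for these inputs too. On the other hand, a message and its sender's key
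determine the sender's bit, since otherwise the other users could not decode
the sum. Explaining $x$ for four inputs therefore takes four key tuples, and
at least two key values at each user. That is two bits of source key and one
bit of individual key.\hfill$\lozenge$
\end{example}

\subsection{General Scheme}
For any $L$, let $Z$ be uniform on $\Vc$, and set
\begin{equation}
\zsigma=(Z_1,\dots,Z_{K-1}),\qquad X_k=W_k+Z_k.
\end{equation}

\textbf{Input Sum Recovery.}
Every user knows all of $X$ and computes $\sigma(X)=\sigma(W)$.

\textbf{Performance.}
The rates are $(1,1,K-1)$. Padding the messages and keys with zeros, for
large $L$, approaches any other point of~\eqref{eq:region}.

\textbf{Proof of Security.}
Suppose that $\sigma(w)=\sigma(w')$ and $w_{\Sc}=w'_{\Sc}$, and put
$Z'\eqdef Z+w-w'$. Since $w-w'\in\Vc$, the tuple $Z'$ is again uniform
on~$\Vc$. Hence
\begin{equation}
(w+Z,\,Z_{\Sc})=(w'+Z',\,Z'_{\Sc})\eqd(w'+Z,\,Z_{\Sc}),
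\end{equation}
which is~\eqref{eq:view}.

\section{Converse: Lower Bounds on Communication and Key Rates}
\label{sec:converse}
Consider any scheme that satisfies~\eqref{eq:recovery}
and~\eqref{eq:security}. Let $\Zc$ be the set of values that $Z$ takes with
positive probability.

\subsection{Key Lemmas}
Recovery forces a user's message and key to determine that user's input.

\begin{lemma}
\label{lem:inj}
For every $z\in\Zc$ and $k\in[K]$, the map $a\mapsto f_k(a,z_k)$ is injective
on $\Fq^L$.
\end{lemma}
\begin{IEEEproof}
Suppose that $f_k(a,z_k)=f_k(b,z_k)$. Run the scheme with keys $z$, with input
$a$ or $b$ at User~$k$, and with all other inputs zero. Both runs have
positive probability. Any other user has the same input, key, and received
messages in both, so by~\eqref{eq:recovery} the two sums are equal. These
sums are $a$ and $b$.
\end{IEEEproof}

Security forces all zero-sum inputs to look alike in the transcript.

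\begin{lemma}
\label{lem:same}
For every $v\in\Vc$, we have $f(v,Z)\eqd f(0,Z)$.
\end{lemma}
\begin{IEEEproof}
The input $u\eqdef(v_1,-v_1,0,\dots,0)$ has sum zero. It agrees with $v$ at
User~1 and with $0$ at User~3. Applying~\eqref{eq:view} with $\Sc=\{1\}$ and
then with $\Sc=\{3\}$ gives $f(v,Z)\eqd f(u,Z)\eqd f(0,Z)$.
\end{IEEEproof}

This is the only step that needs a third user. For $K=2$, sending the inputs
in the clear would satisfy both constraints without any key.

\subsection{Lower Bounds on Communication and Key Rates}
\subsubsection{Proof of $R_X\ge1$}
By Lemma~\ref{lem:inj}, $\Fq^L$ injects into $\Fq^{L_X}$. Hence $L_X\ge L$.

\subsubsection{Proof of $R_Z\ge1$ and $\rzsigma\ge K-1$}
Fix a transcript $x$ with $\Pr[f(0,Z)=x]>0$. By Lemma~\ref{lem:same}, for each
$v\in\Vc$ we can choose a key tuple $z(v)\in\Zc$ such that
\begin{equation}
f_k\big(v_k,z_k(v)\big)=x_k,\quad\forall k\in[K].
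\end{equation}
By Lemma~\ref{lem:inj}, one key value cannot turn two different inputs into
the same message $x_k$. So for all $v,v'\in\Vc$ and $k\in[K]$,
\begin{equation}
\label{eq:embed}
v_k\ne v'_k\quad\Longrightarrow\quad z_k(v)\ne z_k(v').
\end{equation}
As $v$ ranges over $\Vc$, the coordinate $v_k$ takes $q^L$ values, so $z_k(v)$
takes at least $q^L$ values. Hence $L_Z\ge L$. By~\eqref{eq:embed}, the map
$v\mapsto z(v)$ is also injective. Since $Z$ is a function of $\zsigma$,
\begin{equation}
q^{\lzsigma}\ge|\Zc|\ge|\Vc|=q^{(K-1)L}.
\end{equation}
Hence $\lzsigma\ge(K-1)L$. The three bounds are preserved under closure, and
the proof of Theorem~\ref{thm:main} is complete.

\begin{remark}[Nonuniform and Correlated Inputs]
Apart from its independence of $Z$, the only property of $W$ used above is
that every value in $(\Fq^L)^K$ has positive probability.
Theorem~\ref{thm:main} therefore holds for all input distributions of full
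support, with the rates still normalized by the input length $L$.
\end{remark}

\begin{remark}[Entropy in Place of Length]
The rates in Theorem~\ref{thm:main} count symbols, but the two lemmas give the
same bounds for entropies. Lemma~\ref{lem:inj} yields
$H(X_k)\ge H(X_k\mid Z)=H(W_k)=L$. Next, let $V$ be uniform on $\Vc$ and
independent of $Z$, and put $Y=f(V,Z)$. By Lemma~\ref{lem:inj}, $V_{\Sc}$ is a
function of $(Y,Z_{\Sc})$. By Lemma~\ref{lem:same}, $Y$ is independent of~$V$.
Thus, for every $\Sc\subsetneq[K]$,
\begin{equation*}
H(Z_{\Sc})\ge H(Z_{\Sc}\mid Y)\ge H(V_{\Sc}\mid Y)=H(V_{\Sc})=|\Sc|L.
\end{equation*}
In particular, $H(Z_k)\ge L$ and $H(\zsigma)\ge(K-1)L$.
\end{remark}

\section{Conclusion and Future Directions}
\label{sec:conclusion}
The optimal key rates of DSA are read off from the zero-sum subspace. Keys
drawn uniformly from it are secure because it is invariant under its own
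translations. No scheme can use fewer keys, because a single transcript must
be explainable by every one of its elements.

The argument depends on two features of the model, and each suggests a
direction for further work.
1) Lemma~\ref{lem:same} uses the fact that different users see the same
transcript. On a sparse graph~\cite{regular} they see only parts of it, and a
counting converse would have to work with the overlaps.
2) The count uses exact recovery and perfect security. Models that allow some
leakage, such as that of~\cite{chou}, would call for a version that weights
transcripts by their probabilities.

\end{document}
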